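# Collapse and recovery of the storage capacity of the Blume–Emery–Griffiths neural network

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Blume–Emery–Griffiths (BEG) network with $N$ neurons and independent ternary patterns whose activity $p$ depends on $N$. Storage means that all patterns are exact fixed points of the zero-temperature dynamics. We prove that the capacity stays bounded in exactly three zones: $p$ of order $1/N$, $p$ of order $N^{-1/2}$, and $1-p$ between the orders $1/N$ and $N^{-1/3}$. For $p\to0$ and for $p\to1$ we give matching lower and upper bounds. They determine the capacity with its sharp constant when $p^2(1-p)^3N\gg\log^2N$. In the two windows where this quantity is of order $\log N$, they determine the exponent of the capacity, which has infinitely many linear pieces. If $1/N\ll1-p\ll N^{-1/3}$, a fixed number $M\ge2$ of patterns is stored with probability tending to $2^{-M}$.

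## 1. Introduction

The Hopfield model [Ho82] with $N$ neurons can keep about $N/(4\log N)$ random binary patterns as simultaneous fixed points, and twice as many if only a prescribed pattern has to be stable (see [MPRV87], and [B99] for an upper bound). Patterns with inactive neurons take values in $\{-1,0,1\}$, and the probability $p$ of a non-zero entry is called their activity. Baram and Sal'ee [BS92] stored such patterns with the help of a fixed threshold. The BEG network, derived from a mutual information principle in [DK00, BoVe02], learns its threshold through a second Hebbian matrix. Its replica analysis is in [BV03].

The closest rigorous results are the following two. For fixed $p$, Löwe and Vermet [LV05] proved that $N/(\gamma\log N)$ patterns are simultaneously stable with probability tending to one if $\gamma>2\gamma^*(p)$, where

$$\gamma^*(p)=\big(1+(1-p)^2\big)\max\Big\{\frac2p,\ \frac{p}{2(1-p)^2}\Big\}.$$

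For $p=\log N/N$, Heusel and Löwe [HL17] showed that at the load $\alpha N^2/\log^2N$, which other sparse memories attain [Am89, GHLV16], a given pattern is unstable with probability bounded away from zero. They then determined the capacity of a modified network with an additional threshold. Activities depending on $N$ also appear in [AABC26], which studies parallel recall for a differently normalized Hamiltonian.

As observed in [LV05], the bound above degenerates both as $p\to0$ and as $p\to1$. Yet storage is easy at the very ends of the interval, where the patterns vanish identically or are binary. This suggests asking what happens on the way: *for which activities $p=p(N)$ can the BEG network store a growing number of patterns, and how many?*

Extrapolating $\gamma^*$ would predict a gradual decline that ends near $p=1/N$ and $1-p=N^{-1/2}$. In fact the capacity collapses well before these points, and later recovers. For power laws our results give the following values.

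| Activity | Range | Number of simultaneously stable patterns |
|---|---|---|
| $p=N^{-\beta}$ | $\beta\ge1$ | of order $N^{\beta-1}$ |
| | $1/2<\beta<1$ | of order $N^{\beta-1/2}$ |
| | $\beta=1/2$ | bounded |
| | $0<\beta<1/2$ | $\sim N^{1-\beta}/(4(2-\beta)\log N)$ |
| $1-p=N^{-\beta}$ | $0<\beta<1/3$ | $\sim2N^{1-2\beta}/\log N$ |
| | $1/3\le\beta\le1$ | bounded |
| | $1<\beta<2$ | of order $N^{\beta-1}$ |
| | $\beta\ge2$ | $\sim N/(4\log N)$ |

The exponents $1/2$ and $1/3$ have different origins. For small $p$, an inactive neuron is protected by a field of size $p^2N$, in units in which one common active neuron of two patterns contributes a term of order one. For $p$ near one, the number of zeros of a pattern fluctuates by $\sqrt{(1-p)N}$. At the zeros of that pattern the learning rule multiplies this fluctuation by $(1-p)^{-2}$, and the result competes with a signal of size $2N$.

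Section 2 defines the model and section 3 states the results. Section 4 contains the proofs, and section 5 some final comments.

## 2. The basic setup

Let $p=p(N)\in(0,1)$ and $q=1-p$. The entries $\xi_i^\mu$, $i\le N$, $\mu\le M=M(N)$, are independent, with

$$\mathbb P(\xi_i^\mu=0)=q,\qquad \mathbb P(\xi_i^\mu=1)=\mathbb P(\xi_i^\mu=-1)=p/2.$$

### 2.1. The network

Put $\eta_i^\mu=(\xi_i^\mu)^2-p$. For $\sigma\in\{-1,0,1\}^N$ the two local fields are

$$h_i(\sigma)=\frac1{p^2N}\sum_{\mu=1}^M\sum_{j\ne i}\xi_i^\mu\xi_j^\mu\sigma_j,\qquad \theta_i(\sigma)=\frac1{p^2q^2N}\sum_{\mu=1}^M\sum_{j\ne i}\eta_i^\mu\eta_j^\mu\sigma_j^2 .$$

As in [LV05], sites are updated one at a time by

$$T_i(\sigma)=\operatorname{sgn}(h_i(\sigma))\,\Theta\big(|h_i(\sigma)|+\theta_i(\sigma)\big),$$

where $\Theta$ is the indicator function of $(0,\infty)$. We set $\operatorname{sgn}0=1$, so that $T_i(\sigma)$ always minimizes the local energy $s\mapsto-h_is-\theta_is^2$.

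### 2.2. Storage capacity

Site $i$ of $\xi^\nu$ is *stable* if $T_i(\xi^\nu)=\xi_i^\nu$, and a pattern is stable if all its sites are. We study

$$P_N(M)=\mathbb P(\xi^1,\dots,\xi^M\text{ are all stable}).$$

The capacity is called *bounded* if $P_N(M)\to0$ for every sequence $M\to\infty$. Adding a pattern can repair an error, so we do not assume that $P_N$ is monotone. Our upper bounds cover all $M$ above the stated thresholds.

Limits refer to $N\to\infty$, and w.h.p. means with probability tending to one. We write $a\ll b$ for $a=o(b)$, and $a\asymp b$ if $a/b$ is bounded away from $0$ and $\infty$.

## 3. Results

We begin with the qualitative answer.

**Theorem 3.1.** *The capacity is bounded in each of the following cases:*

(1) $p\asymp1/N$;

(2) $p\asymp N^{-1/2}$;

(3) $c/N\le1-p\le CN^{-1/3}$ *for constants $c,C>0$.*

*In cases (2) and (3), even the prescribed pattern $\xi^1$ is w.h.p. unstable whenever $M\to\infty$. Conversely, if no subsequence of $p(N)$ falls under one of these cases, then $P_N(M)\to1$ for some sequence $M\to\infty$.*

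The quantitative results need one function. Let $\phi(u)=2u-1+e^{-u}$. The ratio $\phi(u)/u$ increases from $1$ to $2$ on $(0,\infty)$. Hence for every $x>0$ there is a unique $u=u(x)>0$ with $x=2u/\phi(u)^2$, and $1/(2x)\le u\le2/x$. Set

$$\Psi(x)=\frac{e^{-u(x)}}{\phi(u(x))}.$$

This function is increasing, with $\Psi(x)\sim x/2$ as $x\to\infty$ and $\log\Psi(x)\sim-1/(2x)$ as $x\to0$. From now on $\varepsilon\in(0,1)$ is arbitrary and fixed.

**Theorem 3.2.** *Let $p\to0$ and $\lambda=p^2N$.*

(1) *Suppose $\lambda=O(1)$, and put $M^*=\min\{e^{pN}/(pN),\,\lambda^{-1/2}\}$. Then $P_N(M)\to1$ if $M\ll M^*$, and $P_N(M)\to0$ if $M\gg M^*$.*

(2) *Suppose $\lambda\to\infty$ and $\lambda=O(\log N)$. Put $a_k=(k+1)\log(1+1/k)-1$ and*

$$F=\min_{k\ge2}F_k,\qquad F_k=\frac{(k-2)\log N+\lambda a_k}{2(k+1)},$$

*the minimum being over integers. Then $P_N(M)\to1$ if $\log M\le(1-\varepsilon)F$, and $P_N(M)\to0$ if $\log M\ge(1+\varepsilon)F$.*

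(3) *Suppose $\lambda\gg\log N$. Put $L=\log(pN^2)$ and $x=\lambda/(2L^2)$. Then $P_N(M)\to1$ if $Mp\le L\Psi((1-\varepsilon)x)$, and $P_N(M)\to0$ if $Mp\ge L\Psi((1+\varepsilon)x)$.*

**Theorem 3.3.** *Let $q=1-p\to0$ and $\lambda=q^3N$.*

(1) *Suppose $\lambda=O(1)$. Then $P_N(M)\to1$ if $MqN\to0$ and $M\le(1-\varepsilon)N/(4\log N)$. On the other hand, $P_N(M)\to0$ if $M\min\{1,qN\}\to\infty$ or $M\ge(1+\varepsilon)N/(4\log N)$.*

(2) *Suppose $\lambda\to\infty$ and $\lambda=O(\log N)$. Put*

$$F=\min_{k\ge3}F_k,\qquad F_k=\Big(\frac13-\frac1k\Big)\log N+\frac{2\lambda}{k^2},$$

*the minimum being over integers. Then $P_N(M)\to1$ if $\log M\le(1-\varepsilon)F$, and $P_N(M)\to0$ if $\log M\ge(1+\varepsilon)F$.*

(3) *Suppose $\lambda\gg\log N$. Put $L=\log N$ and $x=4\lambda/L^2$. Then $P_N(M)\to1$ if $Mq\le L\Psi((1-\varepsilon)x)$, and $P_N(M)\to0$ if $Mq\ge L\Psi((1+\varepsilon)x)$.*

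**Remarks 3.4.**

(1) For $\lambda\gg\log^2N$ the capacity is asymptotic to

$$\frac{pN}{4\log(pN^2)}\quad(p\to0),\qquad\qquad\frac{2q^2N}{\log N}\quad(p\to1).$$

The first value agrees with $N/(2\gamma^*(p)\log N)$ exactly when $p=N^{-o(1)}$. The second is twice that expression, because for $p\to1$ all patterns experience nearly the same noise at a given site.

(2) For $\lambda=c\log N$ the capacity is $N^{g(c)+o(1)}$ with $g(c)=F/\log N$. The function $g$ is concave and increases from $0$ to $1/2$ in theorem 3.2, and from $0$ to $1/3$ in theorem 3.3. It has infinitely many linear pieces. The minimizing $k$ is the number of patterns that cooperate at one site to cause an error.

(3) For lack of an upper bound, [LV05] left open whether the fixed threshold network is better than the BEG network at small activity. Theorem 3.2(3) and a diagonal argument show that, for every sufficiently small fixed $p$, one has $\limsup P_N(M)\le\varepsilon$ whenever $M\ge(1+\varepsilon)pN/(8\log N)$. The threshold network stores $N/(17p\log N)$ patterns by [LV05, theorem 3.1], so it is indeed better.

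(4) At the activity $p=\log N/N$ of [HL17], the capacity is of order $\sqrt N/\log N$. Step 3 of the instability proof also shows that a prescribed pattern is w.h.p. unstable there as soon as $M\gg N/\log N$.

Inside the third zone we can describe the whole retrieval process.

**Theorem 3.5.** *Let $M\ge2$ be fixed and $1/N\ll q\ll N^{-1/3}$. Let $S$ be the set of $\mu$ for which $\xi^\mu$ has more than $pN$ active sites. Then w.h.p. the following holds for every $\nu$ and every updating order that visits each site infinitely often: the dynamics started at $\xi^\nu$ ends in the fixed point*

$$\Big(\xi_i^\nu\prod_{\mu\in S}(\xi_i^\mu)^2\Big)_{i\le N}.$$

*In particular, $P_N(M)\to2^{-M}$.*

Thus every pattern with fewer zeros than expected copies all its zeros into all the other patterns.

## 4. Proofs

We call $p\to0$ the *sparse* case and $q\to0$ the *dense* case. Write

$$r=\min\{p,q\},\qquad m=Mr,\qquad\ell=\log N,$$

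and let $\kappa=1/2$ in the sparse case and $\kappa=4$ in the dense case. Positive constants are denoted by $c,C$. By passing to subsequences, we may assume that quantities such as $m$, $\lambda$ and $rN$ converge in $[0,\infty]$.

Let $U$ be a sum of independent centred variables bounded in absolute value by $b$, with $\operatorname{Var}U=v$. We use Bernstein's inequality

$$\mathbb P(|U|\ge y)\le2\exp\Big(-\frac{y^2}{2v+by}\Big)\tag{4.1}$$

and Kolmogorov's converse [LT91, lemma 8.1],

$$\mathbb P(U\ge y)\ge\exp\Big(-(1+o(1))\frac{y^2}{2v}\Big)\qquad\text{if }y^2/v\to\infty,\ by/v\to0.\tag{4.2}$$

We regard patterns as rows and sites as columns. Let $A_\nu=\{j:\xi_j^\nu\ne0\}$. For a pair $(i,\nu)$ put $K=|A_\nu\setminus\{i\}|$ and

$$Y=Y_{i\nu}=\sum_{\mu\ne\nu}\sum_{j\ne i}\xi_i^\mu\xi_j^\nu\xi_j^\mu,\qquad Z=Z_{i\nu}=\sum_{\mu\ne\nu}\sum_{j\ne i}\eta_i^\mu(\xi_j^\nu)^2\eta_j^\mu .$$

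Then $p^2Nh_i(\xi^\nu)=K\xi_i^\nu+Y$ and $p^2q^2N\theta_i(\xi^\nu)=qK\eta_i^\nu+Z$. Consequently:

$$\text{an inactive site is stable if and only if }\ q^2|Y|+Z\le pqK;\tag{4.3}$$

$$\text{an active site is stable if }\ |Y|<K\ \text{ and }\ q^2|Y|-Z<2q^2K;\tag{4.4}$$

$$\text{an active site is unstable if }\ \xi_i^\nu Y<-K\ \text{ or }\ q^2\xi_i^\nu Y+Z\le-2q^2K.\tag{4.5}$$

Given row $\nu$ and column $i$, both $Y$ and $Z$ are sums of independent centred terms. Their variances and covariance follow from $\mathbb E\xi^2=p$, $\mathbb E\eta^2=pq$ and $\mathbb E\xi\eta=0$. Hoeffding's inequality gives

$$\max_{i,\nu}|Y_{i\nu}|\le3\sqrt{MN\ell}\quad\text{w.h.p., if }M=O(N).\tag{4.6}$$

Call an entry *rare* if it is non-zero in the sparse case, or zero in the dense case. Let $D_i$ be the set of patterns with a rare entry at $i$, and $d_i=|D_i|$. Then $d_i$ has law $\mathrm{Bin}(M,r)$. Moreover $\eta_i^\mu=\pm(\mathbf 1_{\mu\in D_i}-r)$, with the plus sign in the sparse case. In particular $\sum_\mu(\eta_i^\mu)^2\le d_i+mr$.

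Put $W_\nu=\sum_{\mu\ne\nu}\sum_{j\in A_\nu}\eta_j^\mu$. In the sparse case, for $i\notin A_\nu$, let $B^\pm$ count the pairs $(\mu,j)\in D_i\times A_\nu$ with $\xi_i^\mu\xi_j^\nu\xi_j^\mu=\pm1$. Then

$$Y=B^+-B^-,\qquad Z=B^++B^--d_ipK-pW_\nu.\tag{4.7}$$

*The thresholds in part (2).* The alternating series for $a_k$ gives $1/3\le ka_k\le1/2$. In both theorems $F\to\infty$. Evaluating $F_k$ at a large constant $k$ shows that $F\le(1/2-c)\ell$ in the sparse case and $F\le(1/3-c)\ell$ in the dense case. It follows that the minima are attained at bounded $k$.

In the sparse case a minimizer $k$ satisfies

$$kF\ge(k/2-1)\ell.\tag{4.8}$$

Indeed, (4.8) is equivalent to $k\lambda a_k\ge(k-2)\ell$, which is clear for $k=2$. For $k\ge3$, the inequality $F_k\le F_{k-1}$ gives

$$3\ell\le\lambda\Big(k(k+1)\log\frac{k^2}{k^2-1}-1\Big)\le\frac\lambda{k-1},$$

so that $k\lambda a_k\ge\lambda/3\ge(k-1)\ell$.

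*The thresholds in part (3).* Let $u=u((1\pm\varepsilon)x)$, with the minus sign in the proof of stability and the plus sign in the proof of instability. Put $k_0=L/\phi(u)$ and $m_0=k_0e^{-u}=L\Psi((1\pm\varepsilon)x)$. By definition,

$$2uk_0^2=(1\pm\varepsilon)\kappa\lambda,\qquad2uk_0-m_0(e^u-1)=L,\qquad L/2\le uk_0\le L.\tag{4.9}$$

Since $L\asymp\ell$, $u\asymp1/x$ and $\lambda\gg\ell$, we also have

$$u=o(L),\qquad k_0\asymp\lambda/\ell\to\infty,\qquad m_0=\lambda N^{o(1)}.\tag{4.10}$$

Thus $N^{1/3-o(1)}\le m_0/r\le k_0/r=o(N/\ell)$. In the sparse case $\log(Nm_0/p)=L+o(L)$.

### Proof of theorems 3.2 and 3.3: stability

As in [MPRV87, LV05], we use exponential bounds and a union bound. Here it is essential to condition on $d_i$ first.

*Part (1), sparse case.* The probability that a pattern has exactly one active site is $\rho=Npq^{N-1}\asymp pNe^{-pN}$. We have $M\rho\to0$ and $M^2p^2N\to0$. So w.h.p. no support has size one and the supports are pairwise disjoint. Then $Y=0$ and $Z=-pK\sum_{\mu\ne\nu}\eta_i^\mu$. At active sites $K\ge1$ and $Z\ge0$. At inactive sites $Z\le p^2KM\le pqK$. Now apply (4.3) and (4.4).

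*Part (1), dense case.* W.h.p. no entry is zero, and then $K=N-1$ and $Z\ge0$. By Hoeffding's inequality, the probability that some $|Y_{i\nu}|$ reaches $N-1$ is at most $2MN\exp(-(N-1)/(2M))\to0$. So (4.4) applies.

In parts (2) and (3) we have $M=o(N/\ell)$ and $rN\ge\sqrt N$. Hence w.h.p. every pattern has $(1+o(1))rN$ rare entries, and we only consider such rows. In part (2) we have $m\le N^{-c}$, so w.h.p. all $d_i$ are bounded by a constant $k_1$.

For part (3), put $\bar d_i=d_i+mr+1$. For fixed $\alpha\ge1$ we have $\alpha^2k_0^2/\bar d_i\ge2\alpha k_0-\bar d_i$. Together with $m\le m_0$, (4.9) and (4.10), this gives

$$\mathbb E\exp\Big(-\frac{\alpha^2uk_0^2}{\bar d_i}\Big)\le\exp\big(-2\alpha uk_0+m_0(e^u-1)+u(m_0r+1)\big)\le e^{-\alpha L+o(L)}.\tag{4.11}$$

*Part (3), sparse case.* Given row $\nu$ and column $i$, the sums $\pm Y+q^{-2}Z$ have terms bounded by $3$ and variance at most $(2+o(1))\lambda(d_i+mr)$. By (4.1), the conditional probability that $|Y|+q^{-2}|Z|>pK$ is at most

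$$4\exp\big(-(1-o(1))\lambda/(4\bar d_i)\big).$$

Since $uk_0^2=(1-\varepsilon)\lambda/4$, we can apply (4.11) with some $\alpha>1$. There are $MN\le e^{L+o(L)}$ pairs $(i,\nu)$. So w.h.p. $|Y|+q^{-2}|Z|\le pK$ for all of them, which implies (4.3) and (4.4).

*Part (2), sparse case.* For $d_i\le k_1$ the variance just considered is $O(\lambda)$. Hence $|Y|+q^{-2}|Z|\ge K$ has conditional probability at most $4e^{-c\sqrt N}$, and w.h.p. all active sites are stable.

Since $-pW_\nu\le mpK=o(\lambda)$, an unstable inactive site satisfies, by (4.3) and (4.7),

$$2\max\{B^+,B^-\}\ge(d_i+1-o(1))\lambda.$$

This is impossible if $d_i=0$. Given the row and a column with $d_i=k\ge1$, each of $B^\pm$ has law $\mathrm{Bin}(kK,p/2)$. Chernoff's bound shows that the event has probability at most $2\exp(-(1-o(1))\lambda a_k/2)$. For $2\le k\le k_1$ the union bound tends to zero, because

$$MN\,\mathbb P(d_i=k)\le MNm^k\le\lambda^{k/2}e^{(1-\varepsilon)\lambda a_k/2}.$$

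For $k=1$, the event requires two patterns that agree, or are opposite, on at least $(1-o(1))\lambda$ active sites. A union bound over pairs of patterns suffices, since $M^2\le e^{\lambda a_2/3}$ and $a_2<a_1$.

*Parts (2) and (3), dense case.* We separate the noise that is common to all patterns. Define

$$Z_i^*=\sum_\mu\sum_{j\ne i}\eta_i^\mu\eta_j^\mu,\qquad R_{i\nu}=\sum_{\mu\ne\nu}\ \sum_{j\notin A_\nu,\,j\ne i}\eta_i^\mu\eta_j^\mu .$$

Then

$$p^2q^2N\theta_i(\xi^\nu)=p(N-1-K)\eta_i^\nu+Z_i^*-R_{i\nu}.$$

The first term is $(1+o(1))q^2N$ at active sites and $-(1+o(1))qN$ at inactive sites. By (4.6), $p^2Nh_i(\xi^\nu)=N\xi_i^\nu+o(N)$. It therefore suffices to show, for some fixed $\delta\in(0,1/4)$, that w.h.p.

$$\max_{i,\nu}|R_{i\nu}|\le\delta q^2N,\qquad\max_i|Z_i^*|\le2(1-\delta)q^2N.$$

We choose $\delta$ with $(1-\delta)^2>1-\varepsilon$.

The conditional variance of $R_{i\nu}$ is at most $2q^2N(d_i+mr)$. So its bound fails with conditional probability at most $2\exp(-\delta^2q^2N/(4\bar d_i))$. In part (2) this beats the union bound because $q^2N\ge N^{1/3}$ and $\bar d_i=O(1)$. In part (3) we have $q^2N\gg\lambda$, and we use (4.11) with $\alpha=3$.

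Given column $i$, the bound on $Z_i^*$ fails with probability at most

$$2\exp\Big(-\frac{2(1-\delta)^2\lambda}{d_i+mr+r}\Big).\tag{4.12}$$

In part (3), apply (4.11) with $\alpha^2=(1-\delta)^2/(1-\varepsilon)$ and sum over the $N=e^L$ sites. In part (2), the bound (4.12) covers the sites with $3\le d_i=k\le k_1$, since $Nm^k\le\lambda^{k/3}e^{2(1-\varepsilon)\lambda/k}$.

For the sites with $d_i\le2$ in part (2), let $G_\mu=|A_\mu|-pN$. Then $M\le e^{2\lambda/9}$, whereas

$$\mathbb P\big(|G_\mu|>\tfrac34q^2N\big)\le2e^{-(9/32-o(1))\lambda}.$$

So w.h.p. all $|G_\mu|$ are at most $\frac34q^2N$. At every such site we then have

$$|Z_i^*|=\Big|q\sum_\mu G_\mu-\sum_{\mu\in D_i}G_\mu-\sum_\mu(\eta_i^\mu)^2\Big|\le\big(\tfrac32+o(1)\big)q^2N.\qquad\square$$

### Proof of theorems 3.2 and 3.3: instability

When the noise is approximately Gaussian we use lemmas 4.1 and 4.2, which are proved at the end of this section. Otherwise we exhibit a few patterns that cause an error together, by second moment arguments like those for small subgraphs of random graphs [JLR00, chapter 3].

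**Step 1: part (3).** Here $m\ge m_0$. Fix $\delta>0$ with $(1-\delta)(1+\varepsilon)>1$, and put $k=\max\{(1-\delta)k_0,\,m/3\}$. Take a set $I$ of $\lfloor N/\ell\rfloor$ sites. Let $V$ be a set of $\lfloor m_0/(p\ell)\rfloor$ patterns in the sparse case, and $V=\{1\}$ in the dense case. Then $|V|=o(M)$ and $\log(|I||V|)=L+o(L)$. We claim that w.h.p.

$$\#\{i\in I:|D_i\setminus V|\ge k\}\ge|I|\,e^{uk_0-L-o(L)}.\tag{4.13}$$

The variables $|D_i\setminus V|$ are independent and binomial with mean $(1-o(1))m$. If $k\le(1-\delta/2)m$, almost all sites qualify, and (4.13) follows from $uk_0\le L$.

Otherwise $(1-\delta)k_0>(1-\delta/2)m$. Then $u$ is bounded away from zero and $m_0\le m\le k_0=O(L)$. Stirling's formula gives

$$\mathbb P(|D_i\setminus V|=\lceil k_0\rceil)\ge\exp\big(-k_0\log(k_0/m)+k_0-m-o(L)\big).$$

The main term of the exponent increases with $m\in[m_0,k_0]$, and it equals $uk_0-L\ge-L/2$ at $m_0$. In this situation $\lambda=O(\ell^2)$, so $L\le(3/2+o(1))\ell$. The binomial count in (4.13) therefore has a mean tending to infinity, and the claim follows.

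We apply lemma 4.2 with $\log n=uk_0+o(L)$. Its condition $\log|I|\ll k\log(1/r)$ holds because $k\to\infty$ if $r\le N^{-1/4}$, and because $k\ge c\lambda/\ell\ge cN^{1/4}/\ell$ otherwise. Also $\log n\ll\lambda\ll v_0$. Finally, (4.9) gives

$$2k\log n\ge(1-\delta-o(1))(1+\varepsilon)\kappa\lambda.$$

This proves part (3).

**Step 2: reductions for parts (1) and (2).** From now on $\lambda=O(\ell)$, $r\le N^{-1/4}$ and $M\to\infty$.

In the sparse case, a pattern with exactly one active site is unstable, since both fields vanish at that site. Such a pattern exists w.h.p. if $M\rho\to\infty$. If instead $M\rho=O(1)$ in part (1), then $M^2\lambda\to\infty$. In that case $pN\to\infty$ as well, because $pN=O(1)$ would imply $\sqrt\lambda=o(\rho)$. In both parts we may thus assume

$$pN\to\infty,\qquad M^2\lambda\to\infty.$$

In the dense case, suppose first that $M\ge(1+\varepsilon)N/(4\ell)$. Apply lemma 4.1 to $X_{i\nu}=-\xi_i^\nu Y_{i\nu}$, with $|I|=|V|=\lfloor N/\ell^2\rfloor$ and with $n=\lfloor|I||V|/2\rfloor$ pairs satisfying $\xi_i^\nu\ne0$. The covariances in that lemma are

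$$\pm p\sum_{\mu\notin V}\xi_i^\mu\xi_{i'}^\mu\ \sum_{j\notin I}\xi_j^\nu\xi_j^{\nu'}.$$

By Hoeffding's inequality they are w.h.p. $(1+o(1))MN$ on the diagonal and $o(MN)$ elsewhere, uniformly. The remainders have variance at most $|V|N+M|I|=o(MN)$. So w.h.p. some $X_{i\nu}$ is at least $(1-o(1))\sqrt{4MN\ell}>N$, and (4.5) applies.

In the dense case we may now assume that $M\min\{1,qN\}\to\infty$, and that $M\le N$ if $qN\to0$. Then $m\to\infty$ implies $mqN\to\infty$, while $m=O(1)$ implies $M=O(N)$.

**Step 3: $m\to\infty$.** Take $V=\{1\}$ and $k=m/2$, and let $v_0$ be as in lemma 4.2. If $v_0\to\infty$, choose $n$ and $I$ with

$$\log n\sim\min\big\{\ell/2,\ \max\{\lambda,\sqrt{v_0}\}\big\},\qquad|I|=3n.$$

W.h.p. almost all sites of $I$ have $|D_i\setminus V|\ge k$. Moreover $\log n=o(v_0)$ and $k\log n\gg\lambda$. Lemma 4.2 shows that $\xi^1$ is w.h.p. unstable.

There remains the sparse case with $m\lambda\to c_0\in[0,\infty)$, in which $\lambda\to0$. Reveal $\xi^1$ and the columns in $A_1$. Let $\Gamma$ be the set of $\mu\ne1$ whose support meets $A_1$. W.h.p. $|A_1|\sim pN$ and $|\Gamma|\sim M\lambda=mpN\to\infty$. Also $pW_1\to0$ in probability, since its variance is $O(pm\lambda)$.

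Put $t=\lfloor2c_0\rfloor+1$. The events

$$\{|D_i\cap\Gamma|=t,\ |D_i\setminus\Gamma|\le2m\},\qquad i\notin A_1,$$

are conditionally independent, with probability at least $c(m\lambda)^t$. This is $\gg1/N$: if $c_0=0$, then $t=1$ and $Nm\lambda=m(pN)^2$. So w.h.p. one of the events occurs. At that site (4.7) gives $Z\ge t-2c_0-o(1)$, whereas $pqK\to0$. By (4.3), $\xi^1$ is unstable.

**Step 4: $m=O(1)$, sparse case.** If $\lambda=O(1)$, take $k=1$ and $t=\lfloor3\lambda\rfloor+1$. If $\lambda\to\infty$, let $k$ minimize $F_k$, and take $t=(1+\delta)(k+1)\lambda/(2k)$ for a small fixed $\delta>0$. We may assume that $k$ is constant. Let $V=\{1\}$ if $\lambda\asymp1$. Otherwise let $V$ consist of $\lceil M/\omega\rceil$ patterns, where $\omega\to\infty$ sufficiently slowly.

Reveal the patterns in $V$. Since $|V|p\to0$ and $pN\to\infty$, Markov's inequality shows that w.h.p. two things hold. First, their supports cover $o(N)$ sites. Second, there is a set $V'\subset V$ with $|V'|\ge|V|/2$ whose supports have size $(1+o(1))pN$ and contain pairwise disjoint subsets $A'_\nu$ of a common size $K'\sim pN$.

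Say that $\mu\notin V$ is *linked* to $\nu\in V'$ if the two patterns agree on at least $t$ sites of $A'_\nu$. Links are independent, and each has probability $\pi=\mathbb P(\mathrm{Bin}(K',p/2)\ge t)$. For $\lambda=O(1)$ we have $\pi\ge c\lambda$. For $\lambda\to\infty$ and small $\delta$, Stirling's formula gives $\pi^k\ge\exp(-(1+\varepsilon/2)\lambda a_k/2)$, and therefore

$$M^{k+1}\pi^k\ge N^{k/2-1}e^{\varepsilon\lambda a_k/4}.\tag{4.14}$$

Consider the uncovered sites whose column has exactly $k$ non-zero entries, all equal to $1$. Their expected number is of order $Nm^k$. This tends to infinity, by $pN\to\infty$ if $k=1$ and by (4.8) if $k\ge2$. Condition on the set of these sites, whose size is w.h.p. of that order. Their sets $D_i$ are independent uniform $k$-subsets of $V^c$, and they are independent of the links.

Let $Q$ count the pairs consisting of such a site $i$ and a pattern $\nu\in V'$ linked to every member of $D_i$. Then $\mathbb EQ\asymp|V|N(m\pi)^k$. Indicators with different $\nu$ are uncorrelated. For the same $\nu$ and different sites, the joint probability is $\mathbb E\,\pi^{2k-|D_i\cap D_{i'}|}$. Hence

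$$\frac{\operatorname{Var}Q}{(\mathbb EQ)^2}\le\frac1{\mathbb EQ}+\frac C{|V|}\sum_{j=1}^k(M\pi)^{-j}.$$

For $k=1$ this tends to zero because $|V|M\pi\to\infty$. For $k\ge2$ we have $|V|\to\infty$, and (4.14) shows that $\mathbb EQ$ and $|V|(M\pi)^k$ tend to infinity. In either case $Q\ge1$ w.h.p.

If $|A_\nu|\le2pN$, the variance of $W_\nu$ given $\xi^\nu$ is $O(pN)$. For fixed $\delta'>0$, (4.1) bounds the probability that $p|W_\nu|>\delta'(1+\lambda)$ by $2e^{-c(1/p+pN)}\le2e^{-c\sqrt N}$. Since $M=o(N)$, w.h.p. $pW_\nu=o(1+\lambda)$ for all $\nu\in V'$.

At a pair counted by $Q$ we have $B^+\ge kt$. For $k=1$, (4.7) gives $Z\ge t-\lambda-o(1)>pqK$. For $k\ge2$ it gives

$$q^2|Y|+Z\ge(1+q^2)kt-(k+o(1))\lambda\ge(1+\delta)\lambda>pqK.$$

The site is unstable by (4.3).

**Step 5: $m=O(1)$, dense case.** Condition on $\xi^1$, with $K=|A_1|-1\sim N$. Choose $k$ and $t$ as follows.

- If $qN=O(1)$, take $k=1$ and $t=qK$.
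- If $qN\to\infty$ and $\lambda=O(1)$, take $k=1$ and $t=3q^2N+\sqrt{qN}$.
- If $\lambda\to\infty$, let $k$ be a constant minimizing $F_k$, and take $t=2(1+\delta)q^2N/k$ for a small fixed $\delta>0$.

In all three cases $t\gg q\sqrt N$ and $kt\ge(2+c)q^2N$.

Let $\pi=\mathbb P(\mathrm{Bin}(K,q)\le qK-t)$. In the first case $\pi=p^K\ge c$. In the second, $\pi\ge c$ by the central limit theorem. In the third, (4.2) gives $\pi\ge\exp(-(2+\varepsilon)\lambda/k^2)$, so that $M\pi\ge N^{1/3-1/k}e^{\varepsilon\lambda/k^2}$. In every case

$$M\pi\to\infty,\qquad N(qM\pi)^k\to\infty.$$

For $i\in A_1$ and a $k$-subset $J$ of $\{2,\dots,M\}$, let $E_{i,J}$ be the event that $D_i=J$ and that each pattern of $J$ has at most $qK-t$ zeros in $A_1\setminus\{i\}$. Its probability is $(q\pi)^kp^{M-1-k}$. So the number $Q$ of these events that occur has mean of order $N(qM\pi)^k$.

Distinct events with the same $i$ are disjoint. For $i\ne i'$, the probability of $E_{i,J}\cap E_{i',J'}$ factorizes over the rows $\mu\ge2$. A row in neither set contributes $p^2$, a row in exactly one contributes at most $q\pi$, and a row in both contributes at most $q^2\pi$. Therefore

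$$\frac{\mathbb EQ^2}{(\mathbb EQ)^2}\le\frac1{\mathbb EQ}+p^{-2k}\Big(1+C\sum_{j=1}^k(M\pi)^{-j}\Big)\to1,$$

and w.h.p. some $E_{i,J}$ occurs. On this event

$$Z_{i1}=-\sum_{\mu\in J}\ \sum_{j\in A_1\setminus\{i\}}\eta_j^\mu+q\Big(W_1-\sum_{\mu\ne1}\eta_i^\mu\Big)\le-kt+qW_1+O(q).$$

Since $\operatorname{Var}W_1\le mN$, w.h.p. $qW_1=o(t)$. By (4.6), also $q^2\max_i|Y_{i1}|\le3q\sqrt N\sqrt{mq\ell}=o(t)$ w.h.p. Hence $q^2|Y|+Z\le-2q^2K$ at the site found, and $\xi^1$ is unstable by (4.5). $\square$

### Proof of theorem 3.1

Boundedness follows from theorems 3.2(1) and 3.3(1). In cases (2) and (3) the assumptions reached in step 2 hold automatically, and steps 3–5 find the error in $\xi^1$.

For the converse, a diagonal argument reduces the claim to $P_N(M)\to1$ for each fixed $M$. Along subsequences with $p\to p_0\in(0,1)$, this follows from (4.3) and (4.4), since w.h.p. $K\asymp N$ and $Y,Z=O(\sqrt{N\ell})$ uniformly. Along subsequences with $p\to0$ or $p\to1$ that avoid the three zones, the thresholds of theorems 3.2 and 3.3 tend to infinity. $\square$

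### Proof of theorem 3.5

Choose a sequence $y$ with $1+q^2N\ll y\ll\sqrt{qN}$, and recall that $G_\mu=|A_\mu|-pN$. By the central limit theorem and Markov's inequality, the following hold w.h.p.:

- $y\le|G_\mu|=o(qN)$ for every $\mu$;
- only $o(y)$ sites have $d_i\ge2$;
- distinct patterns have inner product $o(N)$.

Fix $\nu$ and put $S'=S\cup\{\nu\}$. Let $\mathcal C$ be the set of configurations obtained from $\xi^\nu$ by setting to zero some of the sites $j$ with $D_j\cap S\ne\emptyset$. For $\sigma\in\mathcal C$, let $z_\mu$ be the number of common zeros of $\sigma$ and $\xi^\mu$. Uniformly on $\mathcal C$,

$$\sum_j\eta_j^\mu\sigma_j^2=G_\mu+z_\mu+O(q^2N),\qquad p^2Nh_i(\sigma)=N\xi_i^\nu+o(N),$$

and hence

$$p^2q^2N\big(|h_i(\sigma)|+\theta_i(\sigma)\big)=-\sum_{\mu\in D_i}(G_\mu+z_\mu)+o(y).\tag{4.15}$$

The quantity $G_\mu+z_\mu$ is $(1+o(1))qN$ for $\mu=\nu$ and is at least $y$ for $\mu\in S$. For $\mu\notin S'$ it equals $(1+o(1))G_\mu$, which is negative. At a site with $D_i=\emptyset$ we have directly $p^2q^2N\theta_i(\sigma)\ge(1-o(1))q^2N>0$.

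It follows that sites with $D_i\cap S'=\emptyset$ keep the value $\xi_i^\nu$, that the zeros of $\xi^\nu$ remain zero, and that every other site is updated to $0$ or to $\xi_i^\nu$. Thus $\mathcal C$ is invariant.

By (4.15), a site with $D_i=\{\mu\}\subset S$ is set to zero whenever it is updated. Once every site has been visited, we therefore have $G_\mu+z_\mu\sim qN$ for all $\mu\in S'$ at all later times. From then on (4.15) sets every site with $D_i\cap S'\ne\emptyset$ to zero. This is the stated fixed point.

Each pattern has zeros that it shares with no other. So, for $M\ge2$, all patterns are stable exactly when $S=\emptyset$. The probability of this event tends to $2^{-M}$. $\square$

### Two lemmas on the maximal noise

The first lemma improves a weak second moment bound by concentration, an idea used by Frieze [F90]. Let

$$X_{i\nu}=\sum_{\mu\ne\nu}\sum_{j\ne i}f_N(\xi_i^\nu,\xi_i^\mu,\xi_j^\nu,\xi_j^\mu),$$

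where $|f_N|\le2$ and $f_N$ has mean zero in its last argument. Fix a set $I$ of sites and a set $V$ of patterns, and let $\mathcal F$ be generated by the columns in $I$ and the rows in $V$.

For $w=(i,\nu)\in I\times V$, let $X'_w$ be the part of the sum with $\mu\notin V$ and $j\notin I$. Let $s_w^2$ and $\tau_w^2$ be the variances of $X'_w$ and of the remainder $X_w-X'_w$, given row $\nu$ and column $i$.

**Lemma 4.1.** *Let $n\to\infty$, $\log n=o(v)$ and $\log(|I||V|)=O(\log n)$. Suppose that w.h.p. there is an $\mathcal F$-measurable set $\mathcal A\subset I\times V$ of $n$ pairs on which, uniformly, $s_w^2\ge v$, $\tau_w=o(s_w)$, and the correlations of distinct $X'_w$ given $\mathcal F$ are $o(1)$. Then w.h.p.*

$$\max_{w\in\mathcal A}X_w\ge(1-o(1))\sqrt{2v\log n}.$$

**Proof.** Condition on $\mathcal F$. Each $U_w=X'_w/s_w$ has variance one and is a sum of independent centred terms bounded by $b=2/\sqrt v$. Put $y=\sqrt{2\log n}$, so that $by\to0$.

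By (4.1) and (4.2), $\mathbb P(U_w\ge y)=n^{-1+o(1)}$. For $w\ne w'$, (4.1) applied to $U_w+U_{w'}$ gives $\mathbb P(U_w\ge y,\,U_{w'}\ge y)\le n^{-2+o(1)}$. The second moment inequality now shows that $U=\max_{\mathcal A}U_w$ satisfies

$$\mathbb P(U\ge y)\ge n^{-o(1)}.$$

All $U_w$ are sums of centred functions of the same independent entries, each function depending on one entry. For such a maximum, with terms bounded by $b$ and variances at most one, Klein and Rio [KR05, theorem 1.1(c) and corollary 1.1] prove that

$$\mathbb P(U\ge\mathbb EU+t)\le\exp\Big(-\frac{t^2}{2(1+2b\,\mathbb EU)+3bt}\Big),\qquad\operatorname{Var}U\le1+2b\,\mathbb EU.$$

By (4.1) and a union bound, $0\le\mathbb EU=O(y)$, so $b\,\mathbb EU\to0$. If $\mathbb EU\le(1-\delta)y$ for a fixed $\delta>0$, the first inequality would give $\mathbb P(U\ge y)\le n^{-\delta^2+o(1)}$, a contradiction. Hence $\mathbb EU\ge(1-o(1))y$. Chebyshev's inequality gives $U\ge(1-o(1))y$ w.h.p.

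For the remainder, fix $w\in I\times V$ and condition only on its row and column. If they satisfy the assumed bounds on $s_w$ and $\tau_w$, then by (4.1) the probability that $|X_w-X'_w|>\delta s_wy$ is smaller than any fixed power of $1/n$. A union bound over $I\times V$ completes the proof. $\square$

**Lemma 4.2.** *In the sparse or the dense case, let $k\to\infty$ with $k\ge m/3$. Put $v_0=2k\lambda$ in the sparse case and $v_0=kqN$ in the dense case. Let $|I|=o(N)$. Assume either that $V=\{1\}$ and $pN\to\infty$, or that we are in the sparse case with $|V|=o(M)$, $|V|\le N$ and $pN\ge\sqrt N$. Let $n\to\infty$ satisfy*

$$\log n=o(v_0),\qquad\log(|I||V|)=O(\log n),\qquad\log|I|\ll k\log(1/r),\qquad\liminf\frac{2k\log n}{\kappa\lambda}>1.$$

*If w.h.p. at least $2n/|V|$ sites of $I$ have $|D_i\setminus V|\ge k$, then w.h.p. some pattern in $V$ is unstable.*

**Proof.** Let $I'$ be the set of these sites, and write $e_i=|D_i\setminus V|$. The rows in $V$ are independent of $I'$, and $\mathbb E|D_i\cap V|=o(k)$. By Markov's inequality, w.h.p. at least half of the pairs $(i,\nu)\in I'\times V$ satisfy $\nu\notin D_i$ and $|D_i\cap V|=o(k)$. Choose $\mathcal A$ to consist of $n$ of them.

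The following estimates hold w.h.p., uniformly over distinct $\nu,\nu'\in V$ and distinct $i,i'\in I$:

$$|A_\nu|\sim pN,\qquad|A_\nu\cap I|=o(pN),\qquad|A_\nu\cap A_{\nu'}|=o(pN),\qquad|D_i\cap D_{i'}|=o(k).$$

The first three follow from binomial tail bounds, the third being vacuous if $V=\{1\}$. The last follows from $\mathbb P(\mathrm{Bin}(M,r^2)\ge\delta k)\le(3er/\delta)^{\delta k}$.

Take $X=q^2Y+Z$ in the sparse case and $X=-(q^2\xi_i^\nu Y+Z)$ in the dense case. On $\mathcal A$, the covariance of $X'_{i\nu}$ and $X'_{i'\nu'}$ given $\mathcal F$ is

$$\pm pq^4\sum_{\mu\notin V}\xi_i^\mu\xi_{i'}^\mu\sum_{j\notin I}\xi_j^\nu\xi_j^{\nu'}\ +\ pq\,\big|(A_\nu\cap A_{\nu'})\setminus I\big|\sum_{\mu\notin V}\eta_i^\mu\eta_{i'}^\mu ,$$

with the plus sign on the diagonal. Since $Mr^2=o(k)$, the Cauchy–Schwarz inequality gives

$$\sum_{\mu\notin V}\eta_i^\mu\eta_{i'}^\mu=|(D_i\cap D_{i'})\setminus V|+o\big(\sqrt{e_ie_{i'}}\big).$$

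In the dense case the first term of the covariance is at most $q^4MN=o(v_0)$ in absolute value. In the sparse case its two sums are bounded in absolute value by $|(D_i\cap D_{i'})\setminus V|$ and $|(A_\nu\cap A_{\nu'})\setminus I|$, with equality on the diagonal. In both cases $s_{i\nu}^2\sim v_0e_i/k$, and the correlations of distinct pairs are $o(1)$.

The remainder of $Z$ has conditional variance at most

$$pq\big[(|D_i\cap V|+mr)|A_\nu|+(e_i+mr)|A_\nu\cap I|\big]=o(s_{i\nu}^2).$$

The remainder of $q^2Y$ obeys the same bound in the sparse case, and the bound $q^4MN$ in the dense case.

Lemma 4.1 therefore applies with $v\sim v_0$. By the last assumption on $n$, w.h.p. some pair in $\mathcal A$ has $X\ge(1+c)\lambda$ in the sparse case, or $X\ge(2+c)q^2N$ in the dense case. Its site is unstable by (4.3) or (4.5), respectively. $\square$

## 5. Concluding remarks

For exact storage of independent patterns, the capacity of the BEG network is not monotone in the activity as $p\to0$ or as $p\to1$. Near $p=N^{-1/2}$ and $1-p=N^{-1/3}$, changing the frequency of rare entries by a power of $\log N$ takes the capacity from $N^{1/2+o(1)}$, respectively $N^{1/3+o(1)}$, to a constant. A variance calculation misses this, because the errors occur at sites where only a few patterns have rare entries.

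The two collapses respond differently to the change of prefactor in $\theta_i$ discussed in [LV05]. The exponent $1/3$ comes from the factor $(1-p)^{-2}$. At $p\asymp N^{-1/2}$, with $M\to\infty$ and $M=O(\sqrt N)$, step 4 produces an inactive site at which $\theta_i$ itself is positive, and no positive prefactor removes that error. We have not treated the error-tolerant notion of capacity, nor the sharp constant at fixed $p$.
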